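# Admissible Exponents in an Iterative Procedure for Pseudomonotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity procedure of Yin and Pitea solves a pseudomonotone variational inequality together with the fixed point problem of a uniformly Lipschitzian, $\tau_n$-asymptotically pseudocontractive operator $T$. It uses $T^n$ at step $n$. We ask which powers $T^{m_n}$, with $m_n\to\infty$, can be used instead. We keep their demiclosedness assumption on the Lipschitz pseudomonotone operator, and require $\tau_{m_n}-1=o(\lambda_n)$ for the viscosity parameters $\lambda_n$. Strong convergence holds for all such data and parameters if and only if every sufficiently late window of exponents of some fixed length has greatest common divisor one and has a bounded positive integer combination with bounded coefficients. The squares and $2^n+1$ satisfy this criterion, whereas the Fibonacci numbers and the primes do not. For $\lambda_n=(n+1)^{-\alpha}$, $0<\alpha\le1$, it is enough that such windows occur with gaps $O(n^\beta)$, where $\beta<\alpha/2$ in general and $\beta<\alpha$ in finite dimensions. Both bounds are sharp.

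*2020 Mathematics Subject Classification.* 47H10; 47J25; 47J40; 11J71.

*Keywords.* Pseudomonotone variational inequality, Asymptotically pseudocontractive operator, Demiclosedness, Kronecker's theorem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For an operator $\varphi$, we write $Sol(C,\varphi)$ for the set of points $z\in C$ with
$$\langle\varphi(z),p-z\rangle\ge0,\quad\forall p\in C.\tag{1}$$
We are concerned with finding a solution of (1) that is also a fixed point of an asymptotically pseudocontractive operator $T:C\to C$.

Yin and Pitea [12] proposed a procedure for this problem when $\varphi$ is pseudomonotone. It combines a self-adaptive projection step, an Ishikawa step and a viscosity step of Marino–Xu type [6]. They replaced the weak sequential continuity of $\varphi$, used by Vuong [11], with a weaker assumption.

Following Schu [8], their $n$th step uses the power $T^n$. Large powers are used because only these are nearly pseudocontractive. On the other hand, a point that is fixed by a large power need not be fixed by $T$. In [12, (41)], the return to $T$ is made by comparing the residuals of two consecutive powers. This suggests the following question.

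> For which sequences of exponents $m_n\to\infty$ does the procedure remain strongly convergent when $T^n$ is replaced by $T^{m_n}$?

The closest results known to us concern weak convergence of Mann-type iterations. Bruck, Kuczumow and Reich [2] allowed general exponents for asymptotically nonexpansive mappings in Banach spaces, and Kozlowski [4] did so for asymptotic pointwise nonexpansive mappings. Their sufficient condition is that the *unit steps*, that is, the indices $n$ with $m_{n+1}=m_n+1$, occur with bounded gaps. Arithmetic also enters the work of Suzuki [10] on common fixed points of one-parameter semigroups.

We give two answers. Theorem 3.8 is a necessary and sufficient arithmetic condition for convergence with every permitted choice of data and parameters. It covers sequences such as $n^2$ that have no unit steps, and it shows that rotations of the plane are the only obstruction. Its proof rests on an extension of Zhou's demiclosedness principle [13] to sequences that need not be approximate fixed points of $T$.

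Theorem 3.10 fixes $\lambda_n=(n+1)^{-\alpha}$ and finds the exact power-law threshold for the gaps between unit steps. Here finite-dimensional examples no longer decide the matter. In infinite dimensions, the variational inequality step and the fixed point step can interact in a way that halves the permitted gap exponent, even for linear operators.

## 2. Preliminaries

We use $\rightharpoonup$ for weak convergence, $proj_C$ for the metric projection and $Fix(T)$ for the fixed point set. The distance from $t\in\mathbb R$ to $\mathbb Z$ is $|t|_{\mathbb T}$. Complex Hilbert spaces are regarded as real ones.

An operator $\varphi:H\to H$ is *pseudomonotone* if $\langle\varphi(x),y-x\rangle\ge0$ implies $\langle\varphi(y),y-x\rangle\ge0$. An operator $T:C\to C$ is *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitz; we take $L\ge1$. It is *$\tau_n$-asymptotically pseudocontractive* if $1\le\tau_n\to1$ and
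$$\langle T^ny-T^nw,y-w\rangle\le\tau_n\|y-w\|^2,\quad\forall y,w\in C,\ n\ge1.$$
In this case
$$\langle y-T^ny,y-w\rangle\ge-(\tau_n-1)\|y-w\|^2-\|w-T^nw\|\,\|y-w\|.\tag{2}$$

The first lemma is due to Zhou. We include a proof to make clear that $C$ need not be bounded.

**Lemma 2.1** ([13]). *Let $T:C\to C$ be uniformly $L$-Lipschitzian and asymptotically pseudocontractive. Then $Fix(T)$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.*

*Proof.* Closedness is clear. Let $z$ be either a convex combination of two fixed points or a weak limit as in the statement. In the second case, $\|z_k-T^nz_k\|\le nL\|z_k-Tz_k\|\to0$ for each $n$. Averaging (2), or passing to the limit in it, gives a constant $K$ such that
$$\langle y-T^ny,y-z\rangle\ge-(\tau_n-1)(2\|y-z\|^2+K),\quad\forall y\in C,\ n\ge1.$$
Put $w=T^nz-z$, $t=1/(2+2L)$ and $y=z+tw$. Since $I-T^n$ is $(1+L)$-Lipschitz, $\langle y-T^ny,w\rangle\le-\frac12\|w\|^2$. Hence $\frac t2\|w\|^2\le(\tau_n-1)(2t^2\|w\|^2+K)$. It follows that $T^nz\to z$, and so $Tz=z$. □

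**Lemma 2.2** ([3]). *Let $\varphi$ be continuous and pseudomonotone. A point $z\in C$ solves (1) if and only if $\langle\varphi(p),p-z\rangle\ge0$ for all $p\in C$. In particular, $Sol(C,\varphi)$ is closed and convex.*

The next lemma is a uniform version of Kronecker's theorem. It is proved by the classical method of products of positive kernels [1].

**Lemma 2.3.** *Let $k\ge3$, and let $O\subset(0,1)$ be a nonempty open interval. There is an integer $Q\ge1$ with the following property. Suppose that the integers $s_0,\dots,s_k$ have no integer combination with*
$$\sum_j|c_j|\le Q,\qquad 1\le\sum_jc_js_j\le Q.$$
*Then some $\xi\in O$ satisfies $|s_j\xi|_{\mathbb T}<1/k$ for all $j$.*

*Proof.* Choose a real $1$-periodic trigonometric polynomial $g\le1$ with $g\le0$ on $[0,1]\setminus O$ and $\int_0^1g>0$. Then choose $N$ so large that
$$\cos^{2N}(\pi/k)<(2N+1)^{-(k+1)}\int_0^1g,$$
and put $Q=\max\{\deg g,N(k+1)\}$.

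Let $f(\xi)=\prod_j\cos^{2N}(\pi s_j\xi)$. The Fourier coefficients of $\cos^{2N}(\pi t)$ are nonnegative, and the constant one is at least $1/(2N+1)$. Thus $\int_0^1f\ge(2N+1)^{-(k+1)}$. The frequencies of $f$ have the form $\sum c_js_j$ with $|c_j|\le N$. By hypothesis, none of them has modulus in $[1,Q]$. Therefore
$$\int_0^1fg=\int_0^1f\int_0^1g>\cos^{2N}(\pi/k).$$
So $f(\xi)g(\xi)>\cos^{2N}(\pi/k)$ at some $\xi\in[0,1]$. Then $\xi\in O$, and every factor of $f(\xi)$ exceeds $\cos^{2N}(\pi/k)$. □

## 3. Main results

We work with the following data.

- The operator $\varphi:H\to H$ is continuous and pseudomonotone, and it is $L_1$-Lipschitz on $C$ for some $L_1>0$. It satisfies the assumption of [12]: if $z_k\in C$, $z_k\rightharpoonup z$ and $\liminf\|\varphi(z_k)\|=0$, then $\varphi(z)=0$.
- The operator $T:C\to C$ is uniformly $L$-Lipschitzian and $\tau_n$-asymptotically pseudocontractive, and $\Gamma:=Fix(T)\cap Sol(C,\varphi)\ne\emptyset$.
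- The operator $\phi:C\to H$ is a $\theta$-contraction, and $A$ is bounded and linear with $\langle Ax,x\rangle\ge\hat\mu\|x\|^2$.

Let $\{m_n\}$ be a sequence of positive integers tending to infinity. The parameters are subject to the following conditions.

(C1): $0<a\le\gamma_n\le\eta_n<\dfrac1{2+\sqrt{4+L^2}}$ for some constant $a$;

(C2): $\nu,\kappa,\varpi\in(0,1)$, $\varsigma\in(0,2)$, $\sigma>0$ and $\sigma\theta<\hat\mu$;

(C3): $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;

(C4): $\varepsilon_n:=\tau_{m_n}-1=o(\lambda_n)$.

**Algorithm 3.1.** *Take $x_1\in C$. Given $x_n$, proceed as follows.*

*Step 1. Let $\rho_n$ be the largest of $\nu,\nu\kappa,\nu\kappa^2,\dots$ for which $u_n=proj_C[x_n-\rho_n\varphi(x_n)]$ satisfies*
$$\rho_n\|\varphi(u_n)-\varphi(x_n)\|\le\varpi\|u_n-x_n\|.$$
*Put $\hat u_n=u_n-x_n-\rho_n\varphi(u_n)$. Let $y_n=x_n$ if $u_n=x_n$, and otherwise let*
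$$y_n=proj_C\Big[x_n+\varsigma(1-\varpi)\|u_n-x_n\|^2\frac{\hat u_n}{\|\hat u_n\|^2}\Big].$$

*Step 2. Put $\hat v_n=(1-\eta_n)y_n+\eta_nT^{m_n}y_n$ and $v_n=(1-\gamma_n)y_n+\gamma_nT^{m_n}\hat v_n$.*

*Step 3. Put $x_{n+1}=proj_C[\lambda_n\sigma\phi(x_n)+(I-\lambda_nA)v_n]$.*

For $m_n=n$ this is the procedure of [12]. Note that $\rho_n\ge\min\{\nu,\kappa\varpi/L_1\}$.

The operator $F=A-\sigma\phi$ is Lipschitz and strongly monotone with constant $\mu=\hat\mu-\sigma\theta$. By Lemmas 2.1 and 2.2, $\Gamma$ is closed and convex. Hence there is a unique $q^\dagger\in\Gamma$ with
$$\langle Fq^\dagger,p-q^\dagger\rangle\ge0,\quad\forall p\in\Gamma.\tag{3}$$
Equivalently, $q^\dagger=proj_\Gamma(I-A+\sigma\phi)q^\dagger$.

**Definition 3.2.** Let $W$ be a positive integer. An index $n$ is *$W$-good* if

(G1): $\gcd(m_n,\dots,m_{n+W})=1$;

(G2): there are integers $c_0,\dots,c_W$ with $\sum_j|c_j|\le W$ and $1\le\sum_jc_jm_{n+j}\le W$.

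Every unit step is $2$-good. We begin with the demiclosedness principle attached to this notion.

**Proposition 3.3.** *Let $n_k\to\infty$ be $W$-good indices. Suppose that $z_k\in C$, $z_k\rightharpoonup z$ and*
$$\|T^{m_{n_k+j}}z_k-z_k\|\to0,\quad j=0,\dots,W.$$
*Then $Tz=z$.*

*Proof.* Pass to a subsequence along which the coefficients in (G2), the value $N=\sum_jc_jm_{n_k+j}$, and the residues $r_j\in\{1,\dots,N\}$ of $m_{n_k+j}$ modulo $N$ do not depend on $k$.

Put $\Delta_k(s)=\|T^sz_k-z_k\|$. The uniform Lipschitz property gives
$$\Delta_k(s+t)\le L\Delta_k(s)+\Delta_k(t),\qquad \Delta_k(t)\le L\Delta_k(s)+\Delta_k(s+t)$$
for integers $s,t\ge0$. Apply the first inequality to the positive and negative parts of the combination in (G2), and then apply the second. We obtain $\Delta_k(N)\to0$.

By Lemma 2.1 for $T^N$, the set $Fix(T^N)$ is convex and contains $z$. It is also invariant under $T$. For $y\in Fix(T^N)$ we have $T^{m_{n_k+j}}y=T^{r_j}y$, independently of $k$. We may therefore use (2) with exponent $m_{n_k+j}$ and $w=z_k$, and let $k\to\infty$. This gives
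$$\langle y-T^{r_j}y,y-z\rangle\ge0,\quad\forall y\in Fix(T^N).$$
Take $y=z+t(T^{r_j}z-z)$, divide by $t$ and let $t\downarrow0$. The result is $T^{r_j}z=z$.

The least period of $z$ thus divides $N$ and every $r_j$. So it divides every $m_{n_k+j}$, and by (G1) it equals one. □

**Remark 3.4.** The hypotheses do not imply $z_k-Tz_k\to0$. Take $m_n=2n+1$ and $n_k=k$, and let $z_k=e_k$ be the unit vectors of complex $\ell^2$. If $Te_k=e^{2\pi ik/(2k+1)}e_k$, the hypotheses hold with $W=2$, whereas $\|z_k-Tz_k\|\to2$.

Next, we collect the estimates for one step. They follow the computations in [12]. Put $\delta_n=\|u_n-x_n\|^2/\|\hat u_n\|$, with $\delta_n=0$ when $u_n=x_n$, and put
$$d_n=\|y_n-T^{m_n}y_n\|,\qquad D_n=\delta_n^2+d_n^2.$$

**Lemma 3.5.** *There is $c>0$ such that, for all $p\in\Gamma$ and all $n$,*
$$\|v_n-p\|^2\le(1+3\varepsilon_n)\|x_n-p\|^2-2cD_n,\tag{4}$$
$$\|y_n-x_n\|\le2\sqrt{D_n},\qquad\|v_n-x_n\|\le3\sqrt{D_n}.\tag{5}$$
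*Moreover, if $x_{n_k}\rightharpoonup z$ and $\delta_{n_k}\to0$, then $z\in Sol(C,\varphi)$.*

*Proof.* We omit the index $n$. Pseudomonotonicity and the projection inequality give
$$\langle\varphi(x),x-p\rangle\ge0,\quad\langle\varphi(u),u-p\rangle\ge0,\quad\langle x-u-\rho\varphi(x),u-p\rangle\ge0.$$
Adding $\rho$ times the first two to the third, we find
$$-\langle\hat u,x-p\rangle\ge\|x-u\|^2-\rho\langle\varphi(x)-\varphi(u),x-u\rangle\ge(1-\varpi)\|x-u\|^2.$$
In particular, $\hat u\ne0$ when $u\ne x$. Since $proj_C$ is nonexpansive,
$$\|y-p\|^2\le\|x-p\|^2-\varsigma(2-\varsigma)(1-\varpi)^2\delta^2,\qquad\|y-x\|\le2\delta.\tag{6}$$

Put $B=I-T^m$ and $w=y-T^m\hat v=\eta By+B\hat v$, so that $v=y-\gamma w$. By (C1), we have $\eta\le\frac14$ and $L\eta\le1$. Hence $\|\hat v-p\|\le2\|y-p\|$, and (2) yields
$$\begin{aligned}\langle w,y-p\rangle&=\eta\langle By,y-p\rangle+\langle B\hat v,\hat v-p\rangle+\eta\langle B\hat v,By\rangle\\&\ge-5\varepsilon\|y-p\|^2+\eta\langle w,By\rangle-\eta^2d^2.\end{aligned}$$
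Using $\gamma\le\eta$, we deduce
$$\|v-p\|^2\le(1+3\varepsilon)\|y-p\|^2-\gamma\eta\big[(1-2\eta)d^2-\|w-By\|^2\big].$$
Here $\|w-By\|=\|T^my-T^m\hat v\|\le L\eta d$, and $1-2\eta-L^2\eta^2\ge2\eta$ by (C1). Thus
$$\|v-p\|^2\le(1+3\varepsilon)\|y-p\|^2-2a^3d^2,\qquad\|v-y\|\le d.$$
Together with (6), this proves (4) and (5).

For the last assertion, write $z_k=x_{n_k}$. The sequence $\{\hat u_{n_k}\}$ is bounded, so $u_{n_k}-z_k\to0$. Fix $p\in C$. The projection inequality and the lower bound for $\rho_n$ give
$$t_k:=\max\{0,\langle\varphi(z_k),z_k-p\rangle\}\to0.$$
If $\liminf\|\varphi(z_k)\|=0$, then $\varphi(z)=0$, and $z$ solves (1). Otherwise $p_k=p+t_k\varphi(z_k)/\|\varphi(z_k)\|^2$ tends to $p$, and $\langle\varphi(z_k),p_k-z_k\rangle\ge0$. Hence $\langle\varphi(p_k),p_k-z_k\rangle\ge0$. In the limit, $\langle\varphi(p),p-z\rangle\ge0$, and Lemma 2.2 applies. □

The following theorem gives all our positive results. Its proof applies Maingé's idea [5], of examining the times at which the error fails to decrease, to whole blocks of indices.

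**Theorem 3.6.** *Let $\{n_k\}$ be $W$-good indices with $n_{k+1}>n_k+W$. Put $I_k=[n_k,n_{k+1})$ and $\Lambda_k=\sum_{n\in I_k}\lambda_n$. Suppose that either*

*(a) $(n_{k+1}-n_k)\Lambda_k\to0$, or*

*(b) $\dim H<\infty$ and $\Lambda_k\to0$.*

*Then the sequence generated by Algorithm 3.1 converges strongly to $q^\dagger$.*

*Proof.* We have $\|I-\lambda A\|\le1-\lambda\hat\mu+\lambda^2\|A\|^2/2$. Hence (4) and (C4) show that, for all large $n$ and all $p\in\Gamma$,
$$\|x_{n+1}-p\|\le(1-\tfrac12\mu\lambda_n)\|x_n-p\|+\lambda_n\|Fp\|.\tag{7}$$
So $\{x_n\}$ and $\{v_n\}$ are bounded. Below, $K$ denotes constants independent of $n$ and $k$.

Step 3 reads $x_{n+1}=proj_C[v_n-\lambda_ng_n]$, where $g_n=Fx_n+A(v_n-x_n)$. By (5),
$$\|x_{n+1}-x_n\|\le3\sqrt{D_n}+K\lambda_n.\tag{8}$$
Put $s_n=\|x_n-q^\dagger\|^2$ and $h(x)=\mu\|x-q^\dagger\|^2+\langle Fq^\dagger,x-q^\dagger\rangle$. Strong monotonicity of $F$ and (5) give
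$$\langle g_n,v_n-q^\dagger\rangle\ge h(x_n)-K\sqrt{D_n}.$$
Expand $\|v_n-q^\dagger-\lambda_ng_n\|^2$, and use (4) together with $2K\lambda_n\sqrt{D_n}\le cD_n+K^2\lambda_n^2/c$. We obtain
$$s_{n+1}\le s_n-cD_n-2\lambda_nh(x_n)+o(\lambda_n).\tag{9}$$

Fix $\epsilon>0$. We claim that, for all large $k$,
$$s_{n_k}\ge\epsilon\quad\Longrightarrow\quad s_{n_{k+1}}\le s_{n_k}-\mu\epsilon\Lambda_k.\tag{10}$$
Suppose that (10) fails for infinitely many $k$. Restrict attention to these $k$, and assume without loss of generality that $z_k:=x_{n_k}\rightharpoonup z$. Summing (9) over $I_k$ gives
$$\sum_{n\in I_k}D_n\le K\Lambda_k\to0.\tag{11}$$
The indices $n_k,\dots,n_k+W$ belong to $I_k$. So (5), (8) and (11) imply $y_{n_k+j}-z_k\to0$ for $0\le j\le W$. Consequently,
$$\|T^{m_{n_k+j}}z_k-z_k\|\le d_{n_k+j}+(1+L)\|y_{n_k+j}-z_k\|\to0.$$
By Proposition 3.3 and Lemma 3.5, $z\in\Gamma$.

Next, we show that
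$$\max_{n\in I_k}\|x_n-z_k\|\to0.\tag{12}$$
In case (a), this maximum is at most $K\sqrt{(n_{k+1}-n_k)\Lambda_k}+K\Lambda_k$, by (8), (11) and the Cauchy–Schwarz inequality. In case (b), $z_k\to z$ strongly, and (7) gives $\|x_n-z\|\le\|z_k-z\|+\Lambda_k\|Fz\|$ on $I_k$. This proves (12) in both cases.

From (3), (12) and $s_{n_k}\ge\epsilon$, we get $\min_{n\in I_k}h(x_n)\ge\mu\epsilon-o(1)$. Summing (9) once more,
$$s_{n_{k+1}}\le s_{n_k}-(2\mu\epsilon-o(1))\Lambda_k.$$
This contradicts the choice of $k$, and (10) follows.

Since $\sum\Lambda_k=\infty$, (10) forces $s_{n_k}<\epsilon$ infinitely often. By (9), $s_n\le s_{n_k}+K\Lambda_k$ for $n_k\le n\le n_{k+1}$. Combining this with (10) and $\Lambda_k\to0$, we conclude that $\limsup s_n\le\epsilon$. As $\epsilon$ is arbitrary, $x_n\to q^\dagger$. □

For $\xi\in\mathbb R\setminus\mathbb Z$, the *rotation problem* has the data
$$H=C=\mathbb C,\quad Tx=e^{2\pi i\xi}x,\quad\varphi=0,\quad A=I,\quad\sigma=1,\quad\phi\equiv1.$$
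Here $L=\tau_n=1$ and $q^\dagger=0$.

**Lemma 3.7.** *Suppose that there are intervals of integers $I_k$ such that*
$$\min I_k\to\infty,\qquad\inf_k\sum_{n\in I_k}\lambda_n>0,\qquad\sup_k\sum_{n\in I_k}|m_n\xi|_{\mathbb T}<\infty.$$
*Then Algorithm 3.1 does not converge to $q^\dagger$ in the rotation problem.*

*Proof.* We have $y_n=x_n$ and $|v_n-x_n|\le2\pi|m_n\xi|_{\mathbb T}|x_n|$. Therefore
$$x_{n+1}-x_n=\lambda_n+O\big((\lambda_n+|m_n\xi|_{\mathbb T})|x_n|\big).$$
If $x_n\to0$, summation over $I_k$ gives $\sum_{n\in I_k}\lambda_n\to0$, a contradiction. □

We can now answer the question of the introduction.

**Theorem 3.8.** *For a sequence of positive integers $m_n\to\infty$, the following are equivalent.*

*(i) Algorithm 3.1 converges strongly to $q^\dagger$ for all data as above and all parameters satisfying (C1)–(C4).*

*(ii) It does so for all rotation problems and all such parameters with $\{\lambda_n\}$ nonincreasing.*

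*(iii) There is $W$ such that every sufficiently large index is $W$-good.*

*Proof.* If (iii) holds, apply Theorem 3.6(a) with $n_{k+1}=n_k+W+1$ to get (i). Clearly, (i) implies (ii).

Suppose that (iii) fails. For $k\ge3$, consider the open sets
$$U_k=\{\xi\in(0,1):\ \text{for some }n\ge k,\ |m_j\xi|_{\mathbb T}<1/k\text{ whenever }n\le j\le n+k\}.$$
We claim that $\bigcap_kU_k\ne\emptyset$.

Assume first that some prime $p$ has the following property: for every $k$, there is $n\ge k$ such that $p$ divides $m_n,\dots,m_{n+k}$. Then $1/p$ belongs to every $U_k$.

Otherwise, each prime $p$ has an integer $k_p$ such that $p\nmid\gcd(m_n,\dots,m_{n+k_p})$ for all $n\ge k_p$. Fix $k$ and a nonempty open interval $O\subset(0,1)$, and take $Q$ from Lemma 2.3. Choose $W$ at least as large as $k$, $Q$ and every $k_p$ with $p\le Q$. Then choose $n\ge W$ that is not $W$-good.

The number $\gcd(m_n,\dots,m_{n+W})$ has no prime factor at most $Q$. If it equals one, (G2) fails. If it does not, it exceeds $Q$ and divides every integer combination of these exponents. In either case, $m_n,\dots,m_{n+k}$ satisfy the hypothesis of Lemma 2.3, so $O\cap U_k\ne\emptyset$. Thus every $U_k$ is dense in $(0,1)$, and the claim follows from Baire's theorem.

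Take $\xi\in\bigcap_kU_k$. We can choose intervals $I_k=[n_k,n_k+k]$, $k\ge1$, with $n_{k+1}>n_k+k$ and $|m_n\xi|_{\mathbb T}<1/k$ on $I_k$. Set $\lambda_n=1/(k+1)$ for $n_k\le n<n_{k+1}$, and $\lambda_n=1/2$ for $n<n_1$. This sequence is nonincreasing and satisfies (C3). Moreover,
$$\sum_{n\in I_k}\lambda_n=1,\qquad\sum_{n\in I_k}|m_n\xi|_{\mathbb T}\le2.$$
By Lemma 3.7, (ii) fails. □

We call $\{m_n\}$ *admissible* if it satisfies these equivalent conditions.

**Corollary 3.9.**

*(i) Let $f$ be a nonconstant polynomial mapping the positive integers into themselves. Then $m_n=f(n)$ is admissible if and only if no prime divides all its terms. In particular, $n$, $2n+1$ and $n^2$ are admissible.*

*(ii) The sequence $2^n+1$ is admissible.*

*(iii) For arbitrary positive integers $k_j\to\infty$, the sequence $k_1,k_1+1,k_2,k_2+1,\dots$ is admissible. Hence, for any $\tau_n\to1$ and any $\{\lambda_n\}$ as in (C3), some admissible sequence satisfies (C4).*

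*(iv) The Fibonacci sequence is not admissible. In fact, one rotation problem defeats it for every $\{\lambda_n\}$ satisfying (C3).*

*(v) The sequence of primes is not admissible.*

*Proof.* (i) Let $f$ have degree $r$. Its $r$th difference is a positive integer constant, which gives (G2). Its $(r+1)$st difference vanishes, so any $r+1$ consecutive terms have the same greatest common divisor as the whole sequence.

(ii) We have $2m_n-m_{n+1}=1$.

(iii) Every index is $2$-good, and the $k_j$ may be taken as large as (C4) requires.

(iv) For $\xi=(1+\sqrt5)/2$ we have $|m_{n+1}-\xi m_n|=\xi^{-n}$. Thus $\sum|m_n\xi|_{\mathbb T}<\infty$, and Lemma 3.7 applies.

(v) Fix $W$. By Shiu's theorem [9], there are arbitrarily large $n$ for which the consecutive primes $m_n,\dots,m_{n+W}$ are all congruent to $1$ modulo $W+1$. By the prime number theorem, $m_{n+j}/m_n\to1$ for fixed $j$. So, for large $n$, a combination as in (G2) must have $\sum c_j=0$. Its value is then divisible by $W+1$ and cannot lie in $[1,W]$. □

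The viscosity parameters constructed in Theorem 3.8 may decrease very slowly. We now consider the usual power laws. An infinite set of indices has *gaps $O(n^\beta)$* if the successor of each element $n$ is $n+O(n^\beta)$.

**Theorem 3.10.** *Let $0<\alpha\le1$ and $\lambda_n=(n+1)^{-\alpha}$.*

*(i) Assume (C1), (C2) and (C4). Suppose that, for some $W$, the $W$-good indices have gaps $O(n^\beta)$, where $\beta\ge0$. If $\beta<\alpha/2$, then $x_n\to q^\dagger$. If $\dim H<\infty$, the condition $\beta<\alpha$ suffices.*

*(ii) There are exponents whose unit steps have gaps $O(n^\alpha)$ and for which $x_n\not\to q^\dagger$ in a rotation problem.*

*(iii) There are exponents whose unit steps have gaps $O(n^{\alpha/2})$, and data and parameters satisfying all our assumptions, for which $x_n\not\to q^\dagger$. Here $H=C$ is separable, $T$ is a linear isometry and $\varphi$ is an orthogonal projection.*

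*Proof.* (i) Let $\{n_k\}$ consist of every $(W+1)$st good index. Then $n_{k+1}-n_k=O(n_k^\beta)$ and $\Lambda_k=O(n_k^{\beta-\alpha})$. Apply Theorem 3.6.

(ii) Put $n_1=1$ and $n_{k+1}=n_k+\lceil n_k^\alpha\rceil$, and let $m_n=k$ on $I_k=[n_k,n_{k+1})$. Then $\sum_{n\in I_k}\lambda_n\ge2^{-\alpha}$. Apply Lemma 3.7 with $\xi=1/2$ and $k$ even.

(iii) The idea is that the repeated projection step freezes one component of a slow rotation, as in the Zeno effect [7]. The remaining component can be timed so that the state is almost fixed by $T$ at every unit step.

*The exponents.* For $k\ge0$, put
$$\ell_k=\lfloor2^{k\alpha/2}\rfloor,\qquad h_k=2\pi/\ell_k,\qquad M_0=100,\qquad M_{k+1}=100\,\ell_kM_k.$$
For $2^k\le n<2^{k+1}$, let $m_n=M_k+1$ if $\ell_k$ divides $n-2^k$, and $m_n=M_k$ otherwise. The unit steps have gaps $O(n^{\alpha/2})$.

*The operators.* Let $H=C=L^2(0,1)\oplus\ell^2$, with complex scalars regarded as real. Denote by $\mathbf1$ the constant function, by $\chi_0,\chi_1,\dots$ the nonconstant Rademacher functions, and by $e_0,e_1,\dots$ the unit vectors of $\ell^2$. Define a unitary operator by
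$$Tf=e^{i\vartheta}f\quad(f\in L^2),\qquad\vartheta=\sum_{k\ge0}\frac{5h_k}{M_k}\chi_k,\qquad Te_k=e^{5ih_k/M_k}e_k.$$
The first term of $\vartheta$ has modulus $\pi/10$ and dominates the others. So $0<|\vartheta|<\pi$ almost everywhere, and $Fix(T)=\{0\}$.

For $j<k$, we have $5h_jM_k/M_j\in2\pi\mathbb Z$. Also, $\sum_{j>k}5h_jM_k/M_j\le5h_k/(99\ell_k)\le h_k^2$. Consequently,
$$\|e^{iM_k\vartheta}-e^{5ih_k\chi_k}\|_\infty\le h_k^2,\qquad T^{M_k}e_k=e^{5ih_k}e_k.\tag{13}$$

Let $V$ be the closed real span of $\mathbf1$ and all the vectors $e_k$ and $i(\chi_k+e_k)$. Let $\varphi$ be the orthogonal projection onto $V^\perp$. It is monotone, Lipschitz and weakly continuous. Take
$$A=I,\quad\sigma=1,\quad\phi\equiv\mathbf1,\quad\gamma_n=\tfrac16,\quad\eta_n=\tfrac15,$$
and any $\nu,\kappa,\varpi,\varsigma$ allowed by (C2). All our assumptions hold with $L=\tau_n=1$, and $q^\dagger=0$.

*The recursion.* Let $\rho$ be the largest $\nu\kappa^j$ not exceeding $\varpi$. If $\varphi(x_n)\ne0$, then $\rho_n=\rho$ and $\hat u_n=-\rho(2-\rho)\varphi(x_n)$. Hence, in all cases, $y_n=Rx_n$, where
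$$R=I-b\varphi,\qquad b=\frac{\varsigma(1-\varpi)\rho}{2-\rho}\in(0,1).$$
With $S(z)=\frac56+\frac2{15}z+\frac1{30}z^2$, the algorithm becomes
$$x_{n+1}=\lambda_n\mathbf1+(1-\lambda_n)S(T^{m_n})Rx_n.\tag{14}$$
The operators $R=R^*$ and $S(T^m)^*=S(T^{-m})$ have norm at most one. Also, $S(1)=1$ and $S'(1)=\frac15$.

*The test vectors.* Fix a large $k$, and write $\ell,h,M,e,\chi$ without the index. All implied constants below are independent of $k$ and $j$. Let $E$ be the real span of the orthonormal vectors $\mathbf1,i\chi,e,ie$. Define $J:E\to E$ by $J\mathbf1=i\chi$, $Je=ie$ and $J^2=-I$. By (13),
$$S(T^{-M})\zeta=\zeta-hJ\zeta+O(h^2)\|\zeta\|,\quad\zeta\in E.\tag{15}$$
Put $g_\pm=\mathbf1\pm e$. Then $g_+$, $Jg_+$ and $g_-$ belong to $V$, while $Jg_-\in V^\perp$. Define
$$\zeta_j=g_--e^{jhJ}g_+-\frac{1-b}{b}\,hJg_-,\qquad0\le j\le\ell^2.$$
These vectors are uniformly bounded, and $\langle\mathbf1,\zeta_j\rangle=1-\cos jh$.

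Let $n=2^k+j$ with $0\le j<\ell^2$, so that $n<2^{k+1}$. If $\ell\nmid j$, then $m_n=M$, and (15) gives
$$S(T^{-M})\zeta_{j+1}=g_--e^{jhJ}g_+-\frac hbJg_-+O(h^2).$$
The operator $R$ fixes the first two terms and multiplies the third by $1-b$. Thus
$$RS(T^{-m_n})\zeta_{j+1}=\zeta_j+O(h^2)\qquad(\ell\nmid j).\tag{16}$$
If $\ell\mid j$, then both $\zeta_j$ and $\zeta_{j+1}$ equal $-2e+O(h)$. Since $T^{-M-1}e=e+O(h)$ and $Re=e$, we get
$$RS(T^{-m_n})\zeta_{j+1}=\zeta_j+O(h)\qquad(\ell\mid j).\tag{17}$$

*The contradiction.* Put $w_j=(1-\lambda_n)RS(T^{-m_n})\zeta_{j+1}-\zeta_j$. By (16) and (17),
$$\sum_{j<\ell^2}\|w_j\|=O\big(\ell^2h^2+\ell h+\ell^22^{-k\alpha}\big)=O(1).$$
From (14),
$$\langle x_{n+1},\zeta_{j+1}\rangle-\langle x_n,\zeta_j\rangle=\lambda_n\big(1-\cos(j+1)h\big)+\langle x_n,w_j\rangle.$$
Suppose that $x_n\to0$, and sum this identity over $0\le j<\ell^2$. The left side telescopes. We obtain
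$$\sum_{j<\ell^2}\lambda_{2^k+j}\big(1-\cos(j+1)h\big)\to0\quad(k\to\infty).$$
However, the cosines sum to zero over each period. The displayed sum is therefore at least $2^{-(k+1)\alpha}\ell^2$, which tends to $2^{-\alpha}>0$. This contradiction completes the proof. □

**Remark 3.11.** By Theorem 3.10(i), the exponents constructed in (iii) give convergence for all finite-dimensional data satisfying our assumptions. So the reduction to rotations in Theorem 3.8 has no analogue for fixed $\lambda_n=(n+1)^{-\alpha}$. Theorem 3.10 is sharp over the class of exponents with given gaps. We do not claim a necessary and sufficient condition for each individual pair $\{m_n\},\{\lambda_n\}$.

**Remark 3.12.** The estimate [12, (41)] requires a small residual at the index $n_k+1$, while [12, (38)] provides one only at $n_k$. The block estimate (11) provides both. Thus the case $m_n=n$ of Theorem 3.8 also gives a complete proof of [12, Theorem 3.4], with the continuity of $\varphi$ on $H$ and the uniform Lipschitz property of $T$ that are used there. The condition $\sum(\tau_n-1)<\infty$ of that paper is not needed.
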